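# Capacity of Downlink 2-Flow Network Coding With Varying Channel Quality and Finite Overhearing Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serves two clients over a broadcast packet erasure channel with ACK feedback. The channel quality is i.i.d. and is known before each transmission. The optimal inter-session network coding (INC) schemes for this channel put no fixed limit on how many overheard packets a client keeps. We ask what is achievable when client $i$ can keep only $M_i$ packets, apart from data that depend on its own message alone.

For long packets we determine the capacity region for every $(M_1,M_2)$, over all linear and nonlinear codes. It is given by a causally controlled four-state shortest-path problem, which a linear program evaluates to any prescribed accuracy. When each client can be the sole receiver under every channel quality, the loss caused by buffers of size $M$ obeys one of three laws: it is zero exactly when $M\ge1$, it is $e^{-\Theta(M)}$, or it is $\Theta(1/M)$. An explicit test tells which law applies. We also give channels on which the 7-operation scheme of Kuo and Wang needs twice the buffer of a new binary scheme.

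## I. Introduction

INC turns overheard packets into throughput [1]. For two downlink flows with fixed channel quality, it is optimal to XOR packets that reached the wrong client [2]. Varying channel quality requires more [3], [4]. Kuo and Wang [5] showed that 7 binary operations suffice, one of which mixes two packets that nobody has heard.

Kuo and Wang also examined what the clients must store. Their pruning rule bounds each client's buffer by the total length of three virtual queues [5, Lemma 1]. Those queues have no fixed bound, so the rule does not say what a client with a given buffer can achieve. To our knowledge, this capacity question has not been studied.

The following example shows why the answer is more than a truncation of the virtual queues. Source $s$ sends $X$ packets to $d_1$ and $Y$ packets to $d_2$. Suppose that $d_2$ has overheard $X$.

- **Move.** In a slot heard by both clients, $s$ sends $[X+Y]$ with $Y$ new. Client $d_2$ decodes $Y$ and erases $X$. Client $d_1$ stores $[X+Y]$.
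- **Merge.** Later $d_1$ overhears a new packet $Y'$. It adds $Y'$ to the stored sum and keeps only $[X+Y+Y']$.

One transmission of $[Y+Y']$ now delivers $X$ to $d_1$ and $Y'$ to $d_2$. The first step moved a coding opportunity between buffers without wasting the slot. The second let one place in a buffer serve both sessions.

Two difficulties follow. **Challenge 1** is to find a code that exploits every such possibility. **Challenge 2** is to prove that no other use of the buffers, including nonlinear compression, does better. We treat long packets and i.i.d. channel quality, and we do not charge a client for data that depend only on its own message.

*Contribution 1:* We give a linear scheme in which each client filters its buffer together with the incoming packet, while the source cancels the other session at the filter output. Both sessions use both buffers in full.

*Contribution 2:* We prove a converse for all codes that matches this scheme on every channel realization. This gives the capacity region for all buffer sizes.

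*Contribution 3:* We determine how much buffer is needed. One bufferless client removes the whole coding gain, and buffers of size $M\ge 1$ always retain a fraction $1-1/M$ of the unlimited-buffer region. When each client can be the sole receiver under every channel quality, we classify the loss as in the abstract.

*Contribution 4:* We show that the 7 operations are not optimal for finite buffers. We also show that no finite buffer attains capacity on the motivating channel of [5].

Section II gives the model and prior work. Sections III and IV present the scheme and the converse, and Section V combines them. Section VI treats two examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Existing Results

### A. Problem Formulation

*Time-Varying Channel:* The channel quality $\mathsf{cq}(t)$ is i.i.d. on a finite set, with $f_c=\mathsf{Prob}(\mathsf{cq}(t)=c)>0$. In slot $t$ the source sends an $\ell$-bit packet $Z_t$. Let $r_i(t)\in\{0,1\}$ indicate whether $d_i$ receives it, and put $r_\vee=\max(r_1,r_2)$. The pair $(r_1,r_2)$ is drawn afresh in each slot, from a law determined by $\mathsf{cq}(t)$. Under quality $c$, the means of $r_i$ and $r_\vee$ are $p_i(c)$ and $p_\vee(c)$.

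*Encoding:* The history $\mathcal H_t$ lists the qualities and receptions of slots $1,\dots,t$. It is known to all three nodes. The messages $W_1,W_2$ are independent and uniform, and $Z_t$ is any function of $(W_1,W_2,\mathcal H_{t-1},\mathsf{cq}(t))$.

*Client Memory:* Between slots, $d_i$ holds $K_i(t)=(S_i(t),D_i(t))$, which is initially empty.

- The *buffer* $S_i(t)$ takes at most $2^{M_i\ell}$ values, where $M_i\in[0,\infty)$.
- The *store* $D_i(t)$ has unlimited size and can be read, but it must equal a function of $(W_i,\mathcal H_t)$.

The new state $K_i(t)$ is any function of $K_i(t-1)$, $\mathcal H_t$ and, if $r_i(t)=1$, the packet $Z_t$. The store models the upper layer, which receives only the client's own data. Our converse therefore also covers a client with $M_i$ packets of total memory that hands correctly decoded packets to the upper layer.

*Capacity:* After $n$ slots, $d_i$ estimates $W_i$ from $(K_i(n),\mathcal H_n)$. Entropies are measured in packets. A pair $(R_1,R_2)\ge0$ is achievable if, for every $\epsilon>0$, there are codes with arbitrarily large $n$, some packet length $\ell$, $H(W_i)\ge n(R_i-\epsilon)$, and error probability at most $\epsilon$. The achievable pairs form the region $\mathcal C(M_1,M_2)$.

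### B. Existing Results for Unlimited Buffers

With unlimited buffers the capacity region $\mathcal C_\infty$ is known [3], [4]. In the form of [4, Theorem 1], it consists of the pairs $(R_1,R_2)\ge 0$ for which some $x(c),y(c)\in[0,1]$ satisfy

$$R_1\le \sum_c f_c\,p_1(c)x(c),\qquad R_2\le \sum_c f_c\,p_\vee(c)(1-x(c)),\tag{1}$$

$$R_1\le \sum_c f_c\,p_\vee(c)(1-y(c)),\qquad R_2\le \sum_c f_c\,p_2(c)y(c).\tag{2}$$

The scheme of [5] attains $\mathcal C_\infty$. It keeps one queue of overheard entries for each session and a further queue $Q_{\rm mix}$. Its 7 operations act as follows.

- *Non-Coding-$i$* sends a new session-$i$ packet. If only the other client hears it, it joins the overheard queue of session $i$.
- *Classic-XOR* sends the sum of one entry from each overheard queue. Each client that hears it decodes one packet, and that session's entry leaves.
- *Degenerate-XOR-$i$* does the same for session $i$ alone.
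- *Premixing* sends the sum of two new packets and delivers nothing. If it is heard, it creates an entry of $Q_{\rm mix}$.
- *Reactive-Coding* serves an entry of $Q_{\rm mix}$ and delivers one packet to each client that hears it. The entry leaves if both hear, and it moves to an overheard queue if exactly one hears.

### C. Existing Results for Finite Buffers

Intra-session coding with finite memory was studied in [6]–[8]. In particular, [8] shows that random linear coding is optimal for a single multicast with given buffers. Those results do not involve interference between sessions. We remove that interference by neutralization, an idea from relay networks [9], and then apply the algebraic max-flow method of [10] to each session.

## III. The Proposed INC Solution

### A. Policies and Cuts

A *policy* chooses $(x_t,y_t)\in[0,1]^2$ as a function of $\mathcal H_{t-1}$ and $\mathsf{cq}(t)$. Informally, $x_t$ is the fraction of the packet from which $d_1$ can remove session 2, and $y_t$ is the corresponding fraction for $d_2$. Non-Coding-1 has $(x,y)=(1,0)$, Premixing has $(0,0)$, and Classic-XOR has $(1,1)$.

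Fix a policy and a history of length $n$. A *cut* is a sequence $A_1,\dots,A_n$ of subsets of $\{1,2\}$. The set $A_t$ lists the buffers that lie on the destination side in slot $t$. With $A_0=\{1,2\}$, the cost of the cut for session $i$ is

$$\sum_{t=1}^n\Big(\chi_i(A_t,t)+\sum_{j\in A_t\setminus A_{t-1}}M_j\Big),\tag{3}$$

where the slot costs are as follows.

| $A$ | $\chi_1(A,t)$ | $\chi_2(A,t)$ |
|---|---|---|
| $\emptyset$ | $r_1x_t$ | $r_2y_t$ |
| $\{1\}$ | $r_1$ | $r_2y_t+r_1(1-x_t)$ |
| $\{2\}$ | $r_1x_t+r_2(1-y_t)$ | $r_2$ |
| $\{1,2\}$ | $r_\vee(1-y_t)$ | $r_\vee(1-x_t)$ |

Let $\Phi_i$ be the minimum of (3) over all cuts. It is the length of a shortest path in a four-state trellis.

Split the slots into two consecutive parts, with values $\Phi_i'$ and $\Phi_i''$. Restricting and concatenating cuts gives

$$\Phi_i'+\Phi_i''\le\Phi_i\le\Phi_i'+\Phi_i''+M_1+M_2.\tag{4}$$

### B. Encoding

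Suppose that all $x_t,y_t,M_i$ are multiples of $1/L$. A packet is a vector in $\mathbb F^L$, where $\mathbb F$ is a finite field of characteristic 2. Let $S_i\in\mathbb F^{M_iL}$, initially zero, and let $W_i\in\mathbb F^{k_i}$.

Every vector $V$ in the scheme is linear in the messages. We write $V=V^{[1]}+V^{[2]}$, where $V^{[i]}$ is the part that depends on $W_i$. The source can compute both parts of both buffers.

For each triple $(t,x,y)$ we fix the following matrices:

- invertible $L\times L$ matrices $P_1,P_2$, where $\bar P_1$ denotes the first $xL$ rows of $P_1$ and $\bar P_2$ the first $yL$ rows of $P_2$;
- $J_1$ of size $xL\times M_1L$ and $J_2$ of size $yL\times M_2L$;
- $G_1$ of size $(1-y)L\times k_1$ and $G_2$ of size $(1-x)L\times k_2$;
- $F_i$ of size $M_iL\times(M_iL+L)$.

In slot $t$ the source uses the matrices of $(t,x_t,y_t)$ and sends $Z=Z^{[1]}+Z^{[2]}$, where

$$P_2Z^{[1]}=\begin{pmatrix}J_2S_2^{[1]}\\ G_1W_1\end{pmatrix},\qquad P_1Z^{[2]}=\begin{pmatrix}J_1S_1^{[2]}\\ G_2W_2\end{pmatrix}.\tag{5}$$

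### C. Decoding and Buffer Management

A client that hears nothing does nothing. If $d_i$ hears $Z$, it appends $\bar P_iZ-J_iS_i$ to its store and then replaces $S_i$ by $F_i\binom{S_i}{Z}$. By (5), the other session cancels in the appended vector, so the constraint on the store is met.

**Lemma 1.** For a large enough field, the matrices can be chosen so that, for every history and both $i$, the store of $d_i$ contains at least $\min(k_i,L\Phi_i)$ independent linear combinations of $W_i$.

The proof is in Appendix A.

*Remark:* A client acts only when it receives a packet. The history can therefore be carried in an $O(n)$-bit header, whose relative cost vanishes as $\ell\to\infty$.

## IV. The Matching Converse

Fix any code and any history, so that only $W_1,W_2$ are random. Define

$$x_t=1-H(Z_t\mid W_1,K_1(t-1)),\qquad y_t=1-H(Z_t\mid W_2,K_2(t-1)).\tag{6}$$

These numbers lie in $[0,1]$ and depend only on $\mathcal H_{t-1}$ and $\mathsf{cq}(t)$. Thus every code induces a policy.

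**Lemma 2.** For every history, $I(W_i;K_i(n))\le\Phi_i$.

The difficult part of a session-1 cut is a stay in $\{2\}$. To bound it we must condition on an old state of $d_1$. Later packets may repeat data that $d_1$ has since forgotten, so (6) does not apply directly under that conditioning. We avoid this by resampling, in the manner of the copy argument of Zhang and Yeung [11].

**Lemma 3.** For $t_0<t_1$,

$$H(D_1(t_1)\mid K_1(t_0))\le\sum_{t=t_0+1}^{t_1}r_1(t)x_t.$$

*Proof:* Put $\tilde K(t_0)=K_1(t_0)$. For $t>t_0$, use fresh randomness to draw $\tilde Z_t$ from the conditional law of $Z_t$ given $(W_1,K_1(t-1))$, evaluated at $(W_1,\tilde K(t-1))$. Obtain $\tilde K(t)$ by applying the update rule of $d_1$ to $\tilde K(t-1)$ and $\tilde Z_t$.

By induction, $(W_1,\tilde K(t-1),\tilde Z_t)$ has the law of $(W_1,K_1(t-1),Z_t)$. By construction, $\tilde Z_t$ is independent of $K_1(t_0)$ given $(W_1,\tilde K(t-1))$. Hence

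$$I(W_1;\tilde Z_t\mid \tilde K(t-1),K_1(t_0))\le 1-H(\tilde Z_t\mid W_1,\tilde K(t-1))=x_t.$$

Data processing and the chain rule now give $I(W_1;\tilde K(t_1)\mid K_1(t_0))\le\sum_t r_1(t)x_t$.

Write $D_1(t_1)=\phi(W_1)$. Since $(W_1,\tilde K(t_1))$ has the law of $(W_1,K_1(t_1))$, the store part of $\tilde K(t_1)$ also equals $\phi(W_1)$ almost surely. Therefore $H(\phi(W_1)\mid K_1(t_0))\le I(W_1;\tilde K(t_1)\mid K_1(t_0))$. ∎

*Proof of Lemma 2:* By symmetry take $i=1$. Define

$$e_\emptyset(t)=I(W_1;K_1(t)),\quad e_{\{1\}}(t)=H(K_1(t)\mid W_2),\quad e_{\{1,2\}}(t)=H(K_1(t),K_2(t)\mid W_2).$$

Independence of the messages gives $e_\emptyset\le e_{\{1\}}\le e_{\{1,2\}}$. The memory constraints give $H(K_j\mid W_j)\le M_j$. Hence $e_{\{1\}}\le H(K_1)\le e_\emptyset+M_1$ and $e_{\{1,2\}}\le e_{\{1\}}+M_2$. Thus, for $A,A'\ne\{2\}$,

$$e_{A'}(t)\le e_A(t)+\sum_{j\in A'\setminus A}M_j.\tag{7}$$

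In slot $t$ the three quantities grow by at most $r_1I(W_1;Z_t\mid K_1(t-1))$, $r_1H(Z_t)$ and $r_\vee H(Z_t\mid W_2,K_2(t-1))$, respectively. By (6),

$$e_A(t)\le e_A(t-1)+\chi_1(A,t),\qquad A\ne\{2\}.\tag{8}$$

Next, for $t_0<t_1$,

$$e_{\{1,2\}}(t_1)\le H(K_1(t_0),K_2(t_1)\mid W_2)+H(D_1(t_1)\mid K_1(t_0))+H(S_1(t_1)).$$

The quantity $H(K_1(t_0),K_2(t)\mid W_2)$ grows by at most $r_2(1-y_t)$ in slot $t$. With Lemma 3, this gives

$$e_{\{1,2\}}(t_1)\le e_{\{1,2\}}(t_0)+\sum_{t=t_0+1}^{t_1}\chi_1(\{2\},t)+M_1.\tag{9}$$

Now take a minimum cut and put $A_{n+1}=\emptyset$. Consider a maximal run of the value $\{2\}$. Replacing the run by $\emptyset$ raises no slot cost. It raises the switching cost only if both neighbors of the run contain 2, that is, only if both equal $\{1,2\}$. We may therefore assume that every such run lies between two values $\{1,2\}$.

All $e_A(0)$ are zero. Follow the cut, applying (9) to each run of $\{2\}$ together with the switch that ends it, and applying (7) and (8) elsewhere. We obtain $e_\emptyset(n)\le e_{A_n}(n)\le\Phi_1$. ∎

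## V. The Combined Result

### A. The Capacity Region

**Proposition 1.** For all $M_1,M_2\ge 0$, the region $\mathcal C(M_1,M_2)$ is the closure of the set of pairs with

$$0\le R_i\le \tfrac1n\mathsf E\,\Phi_i,\qquad i=1,2,$$

for some $n$ and some $n$-slot policy.

For weights $w\ge0$, let $h_n(w)$ be the maximum of $\frac1n\mathsf E(w_1\Phi_1+w_2\Phi_2)$ over $n$-slot policies. Then $h_n(w)$ is the value of a finite linear program, of size exponential in $n$, and

$$h_n(w)\le\max_{R\in\mathcal C(M_1,M_2)}w\cdot R\le h_n(w)+\frac{(w_1+w_2)(M_1+M_2)}{n}.\tag{10}$$

*Proof:* The history is independent of the messages. Fano's inequality and Lemma 2 give $(1-\epsilon)H(W_i)\le\mathsf E\Phi_i+1/\ell$, which proves the converse.

For achievability, repeat an $n$-slot policy $N$ times. By (4) and the law of large numbers, the resulting cut values are at least $N(\mathsf E\Phi_i-\epsilon)$ with probability tending to 1. Rounding $x_t,y_t,M_i$ down to multiples of $1/L$ changes each cut cost by at most $4/L$ per slot. Take $L$ large and apply Lemma 1.

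The linear program has variables $x_t,y_t$ for each value of $(\mathcal H_{t-1},\mathsf{cq}(t))$. It has one more variable for each session and full history, bounded above by the cost of every cut.

For the upper bound in (10), divide a long policy into blocks of $n$ slots and use (4). Given the past, each block is an $n$-slot policy, and the last incomplete block is negligible. ∎

The region is convex, since policies can be concatenated. Hence (10) determines it.

### B. A Comparison With Two Finite Queues

Given a policy, define arrivals and services by

$$\alpha_1=r_\vee(1-y),\quad \sigma_1=r_1x,\qquad \alpha_2=r_\vee(1-x),\quad \sigma_2=r_2y,$$

and put $\xi_i=\alpha_i-\sigma_i\in[-1,1]$. A queue of size $B$ starts at $U_i(0)=0$ and follows

$$U_i(t)=U_i(t-1)+\xi_i(t)+I_i(t)-O_i(t)\in[0,B].\tag{11}$$

Here $I_i(t)=(-U_i(t-1)-\xi_i(t))^+$ is the unused service and $O_i(t)=(U_i(t-1)+\xi_i(t)-B)^+$ is the overflow. The total output of the queue is

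$$\Psi_i(B)=\sum_t(\sigma_i-I_i)=\sum_t(\alpha_i-O_i)-U_i(n).$$

**Lemma 4.** We have $\Psi_i(\min(M_1,M_2))\le\Phi_i\le\Psi_i(M_1+M_2)$. Moreover, $\Psi_i$ is nondecreasing in $B$, in the arrivals and in the services.

*Proof:* Consider cuts that use only $\emptyset$ and $\{1,2\}$, and charge $B$ for each switch to $\{1,2\}$. Their slot costs are $\sigma_i$ and $\alpha_i$. Let $m_t$ be the least cost of the first $t$ slots. Let $m_t'$ be the least cost when ending in $\emptyset$ is charged an extra $B$. Then $m_0=m_0'=0$ and

$$m_t=\min(m_{t-1}+\sigma_i,\;m'_{t-1}+\alpha_i),\qquad m'_t=\min(m_{t-1}+\sigma_i+B,\;m'_{t-1}+\alpha_i).$$

By induction, $m_t'-m_t=U_i(t)$ and $m_n=\Psi_i(B)$. This proves the monotonicity and the upper bound.

For the lower bound, take any cut and replace $\{1\}$ and $\{2\}$ by $\emptyset$. No slot cost rises, and each switch to $\{1,2\}$ already cost at least $\min(M_1,M_2)$. ∎

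**Proposition 2.** The following hold for every channel, with $M=\min(M_1,M_2)$.

(a) If $M=0$, then $\mathcal C(M_1,M_2)$ is the routing region. That is, it consists of the pairs with $R_1\le\sum_cf_cp_1(c)(1-y(c))$ and $R_2\le\sum_cf_cp_2(c)y(c)$ for some $y(c)\in[0,1]$.

(b) If $M\ge1$, then $(1-1/M)\,\mathcal C_\infty\subseteq\mathcal C(M_1,M_2)$.

*Proof:* (a) Say $M_2=0$. The cut that equals $\{1,2\}$ when $r_1=1$ and $\{1\}$ otherwise gives $\Phi_1\le\sum_t r_1(1-y_t)$. The empty cut gives $\Phi_2\le\sum_t r_2y_t$. Now average $y_t$ for each channel quality. Conversely, routing needs no buffer.

(b) Given $R\in\mathcal C_\infty$, use the policy $x(\mathsf{cq}(t)),y(\mathsf{cq}(t))$ from (1) and (2). By monotonicity, we may scale down $\alpha_i$ and $\sigma_i$ until both have mean $R_i$. Then the $\xi_i(t)$ are i.i.d., with mean zero and $\mathsf E\xi_i^2\le2R_i$.

For $B=M$, (11) gives $U_i(t)^2\le(U_i(t-1)+\xi_i(t))^2-2MO_i(t)$. Summing expectations gives $\sum_t\mathsf EO_i(t)\le nR_i/M$. Hence $\mathsf E\Phi_i\ge nR_i(1-1/M)-M$. ∎

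### C. How Much Buffer Is Needed

Define the relative loss

$$\Delta(M)=\min\{\delta\ge0:(1-\delta)\,\mathcal C_\infty\subseteq\mathcal C(M,M)\}.$$

*Assumption 1:* Under every channel quality, each client is the sole receiver with positive probability. Equivalently, $p_i(c)<p_\vee(c)$ for all $i$ and $c$.

Let $\Gamma_1$ and $\Gamma_2$ be the upper boundaries of the regions (1) and (2). Both are concave polygonal curves. Under Assumption 1:

- $\Gamma_1$ runs from $(0,\mathsf Ep_\vee)$ to $(\mathsf Ep_1,0)$, with slopes $-p_\vee(c)/p_1(c)<-1$;
- $\Gamma_2$ runs from $(0,\mathsf Ep_2)$ to $(\mathsf Ep_\vee,0)$, with slopes $-p_2(c)/p_\vee(c)\in(-1,0)$.

The curves therefore meet at exactly one point $R^*$, and both of its coordinates are positive. A *corner* of a curve is a point at which its slope changes.

**Proposition 3.** Under Assumption 1, exactly one of the following holds. The asymptotics are for a fixed channel as $M\to\infty$.

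1. Both $p_1(c)/p_\vee(c)$ and $p_2(c)/p_\vee(c)$ are independent of $c$. Then $\mathcal C(M_1,M_2)=\mathcal C_\infty$ if and only if $\min(M_1,M_2)\ge1$.
2. At least one of these ratios depends on $c$, and $R^*$ is a corner of neither curve. Then $\Delta(M)=e^{-\Theta(M)}$.
3. $R^*$ is a corner of $\Gamma_1$ or $\Gamma_2$. Then $\Delta(M)=\Theta(1/M)$.

The proof is in Appendix B. Case 1 includes fixed channel quality. In Cases 2 and 3 no finite buffer attains $\mathcal C_\infty$, and a loss of $\delta$ requires buffers of size $\Theta(\log(1/\delta))$ and $\Theta(1/\delta)$, respectively. Logarithmic tradeoffs of this kind are familiar in queue control [12]. Lemma 2 is what makes the lower bounds here apply to arbitrary codes.

## VI. Two Examples

### A. The Channel That Motivated Premixing

This channel of [5] has two equally likely qualities. Under the first, exactly one client receives, each with probability $1/2$. Under the second, both receive. The sum capacity with unlimited buffers is 1. Assumption 1 fails here, but the same method gives explicit bounds.

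**Proposition 4.** For this channel and $M_1,M_2\ge1$, the sum capacity $C_{\rm sum}$ satisfies

$$1-\frac1{\min(M_1,M_2)}\le C_{\rm sum}\le1-\frac1{6(M_1+M_2+2)}.$$

The proof is in Appendix C.

### B. The 7 Operations Can Need Twice the Buffer

A *7-operation scheme with buffer $M$* chooses among the operations of Section II-B, or idles, by any causal rule. It may discard entries at any time and treat their undelivered packets as new.

An entry created by a Non-Coding operation occupies one packet of the other client's buffer. We therefore allow at most $M$ such entries per session. All other entries are left uncharged, which can only help the scheme.

Consider a channel with three qualities. Quality 3 has probability $\sqrt\epsilon$, and under it both clients receive. Qualities 1 and 2 share the remaining probability equally. Under quality $i\in\{1,2\}$ exactly one client receives, and it is $d_i$ with probability $1-\epsilon$. Put $\nu=\epsilon(1-\sqrt\epsilon)/2$. The best routing sum rate is $1-2\nu$.

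**Proposition 5.** Fix an integer $M\ge1$ and let $\epsilon\to0$. Every 7-operation scheme with buffer $M$ has sum rate at most

$$1-2\nu+\frac{2M}{2M+1}\,\nu+o(\epsilon).$$

A binary scheme that uses Move and Merge, with $M_1=M_2=M$, has sum rate

$$1-2\nu+\frac{4M}{4M+1}\,\nu-o(\epsilon).$$

The proof is in Appendix D. For small $\epsilon$, the 7 operations thus need a buffer of at least $2M$ packets to match the new scheme with $M$ packets.

## VII. Conclusion

We have characterized the long-packet capacity region of the 2-flow downlink with i.i.d. channel quality, when each client has a finite buffer and can keep its own data freely. Cancellation at the source lets the two sessions share both buffers, and no nonlinear code does better. Under Assumption 1, two polygonal curves determine the order of the buffer needed to approach the unlimited-buffer region. If a client must also pay for storing its own data, our converse remains valid, but we do not know the exact region.

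## Appendix

### A. Proof of Lemma 1

Fix a history and consider session 1. We build an acyclic graph with a source and a sink. Capacities are stated in packets, each of $L$ symbols. There are initial nodes $b_i^{\rm out}(0)$, and slot $t$ has nodes $z_t$, $o_t$, $b_i^{\rm in}(t)$ and $b_i^{\rm out}(t)$.

| Edge | Capacity | Present |
|---|---|---|
| source $\to z_t$ | $1-y_t$ | always |
| $b_2^{\rm out}(t-1)\to z_t$ | $y_t$ | always |
| $b_i^{\rm in}(t)\to b_i^{\rm out}(t)$ | $M_i$ | always |
| $b_i^{\rm out}(t-1)\to b_i^{\rm in}(t)$ | $\infty$ | always |
| $z_t\to b_i^{\rm in}(t)$ | $\infty$ | if $r_i=1$ |
| $z_t\to o_t$ and $b_1^{\rm out}(t-1)\to o_t$ | $\infty$ | if $r_1=1$ |
| $o_t\to$ sink | $x_t$ | if $r_1=1$ |

*Step 1: Every source–sink cut has capacity at least $\Phi_1$.* Let $T$ be the sink side of a cut of finite capacity. The initial nodes have no incoming edges, so we may put them in $T$. Define

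$$A_t^-=\{i:b_i^{\rm out}(t-1)\in T\},\qquad A_t^+=\{i:b_i^{\rm in}(t)\in T\}.$$

Finiteness gives $A_t^+\subseteq A_t^-$. Set $A_t=A_t^-$ if $z_t\in T$, and $A_t=A_t^+$ otherwise.

If $i\in A_{t+1}\setminus A_t$, then $i\in A_{t+1}^-\setminus A_t^+$, so the edge $b_i^{\rm in}(t)\to b_i^{\rm out}(t)$ is cut. These edges pay the switching costs in (3). The other edges of slot $t$ pay $\chi_1(A_t,t)$, as the following cases show.

- Suppose $z_t\notin T$. Then $r_i=0$ for all $i\in A_t$, so $\chi_1\le r_1x_t$. If $r_1=1$, then $o_t\notin T$ and the edge of capacity $x_t$ is cut.
- Suppose $z_t\in T$, and either $r_1=0$ or $A_t=\{1,2\}$. Then $\chi_1\le1-y_t$, and the edge from the source is cut.
- Suppose $z_t\in T$, $r_1=1$ and $2\notin A_t$. Both edges into $z_t$ are cut, and they pay $1\ge\chi_1$.
- Suppose $z_t\in T$, $r_1=1$ and $A_t=\{2\}$. Then $b_1^{\rm out}(t-1)\notin T$, so $o_t\notin T$. The cut pays $1-y_t+x_t\ge\chi_1$.

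*Step 2: Some choice of matrices works for this history and session.* By the integral max-flow theorem, there are $\min(k_1,L\Phi_1)$ paths, each carrying one symbol, that together respect the capacities. Assign them distinct symbols of $W_1$.

Give each path through $z_t$ its own coordinate of the packet. Use the first $y_tL$ coordinates for paths coming from $b_2^{\rm out}(t-1)$, and the others for paths coming from the source. A path that enters a buffer takes a free coordinate and keeps it until it leaves.

Set every $P_2$ to the identity. Choose $G_1,J_2,F_1,F_2,\bar P_1,J_1$ as $0/1$ matrices that copy symbols along the paths, with all unused rows zero. The session-1 part of the appended vectors then contains every assigned symbol. This part does not involve $P_1^{-1}$, so $P_1$ need not be invertible in this step.

*Step 3: One choice works in all cases.* Regard all matrix entries as indeterminates. By Step 2, the transfer matrix from $W_1$ to the store of $d_1$ has a minor of the required size that is a nonzero rational function over $\mathrm{GF}(2)$. Its denominator is a product of determinants of the matrices $P_2$. The symmetric statement holds for session 2.

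Multiply the numerators of these minors over both sessions and the finitely many histories. Multiply also by all determinants $\det P_1$ and $\det P_2$. The product is a nonzero polynomial, so it is nonzero at some point over a large enough extension field. That point gives the required matrices. ∎

### B. Proof of Proposition 3

The region $\mathcal C(M_1,M_2)$ is convex and closed under lowering rates. For achievability it is therefore enough to approach the vertices of $\mathcal C_\infty$. Below, $C$ denotes constants that depend only on the channel.

**Achievability in Case 1.** Use Lemma 4 with $B=1$. Choose $(x,y)=(1,0)$ if $U_1=0$, choose $(0,1)$ if $(U_1,U_2)=(1,0)$, and choose $(1,1)$ if $U_1=U_2=1$. These are the classical operations of [2].

Both queues stay in $\{0,1\}$, with no overflow and no unused service. Thus the mean arrival, service and output rates of each queue agree up to $O(1/n)$. In Case 1 both curves are segments, and every policy has $(\mathsf E\sigma_1,\mathsf E\alpha_2)\in\Gamma_1$ and $(\mathsf E\alpha_1,\mathsf E\sigma_2)\in\Gamma_2$. The output rates therefore tend to $R^*$. The other nonzero vertices are single-user rates.

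**Achievability in Case 2.** Take $B=M$. We use a standard exponential drift bound [13].

Suppose that, for some level $\beta\in[0,B]$, the conditional mean of $\xi$ given the past is at least $\eta>0$ when $U<\beta$ and at most $-\eta$ when $U>\beta$. Put $\theta=\eta/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, treating $|U-\beta|\ge1$ and $|U-\beta|<1$ separately gives

$$\mathsf Ee^{\theta|U(t)-\beta|}\le(1-\eta^2/4)\,\mathsf Ee^{\theta|U(t-1)-\beta|}+e^{2\theta}.$$

Hence, for every $a\ge 0$,

$$\limsup_{t\to\infty}\mathsf{Prob}(|U(t)-\beta|\ge a)\le4\eta^{-2}e^{\theta(2-a)}.\tag{12}$$

Let $R\ne R^*$ be a vertex of $\mathcal C_\infty$ on $\Gamma_1$. It lies strictly below $\Gamma_2$. Choose $x(c)$ with equality in (1), and $y(c)$ with both inequalities in (2) strict. Queue 1 has positive drift and service rate $R_1$. Queue 2 has negative drift and arrival rate $R_2$.

Apply (12) with $\beta=B$ for queue 1 and $\beta=0$ for queue 2. The long-run means of $I_1$ and $O_2$ are at most $Ce^{-\theta B}$, so the output rates are within this distance of $R$. Vertices on $\Gamma_2$ are symmetric.

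The point $R^*$ lies inside an edge of each curve. Let $T_j$ be the set of qualities that give the slope of this edge of $\Gamma_j$. We can represent $R^*$, with equality in (1) and (2), by functions $x^*,y^*$ that are constants in $(0,1)$ on $T_1$ and $T_2$, respectively.

Add $\delta_1$ to $x^*$ on $T_1$, and add $\delta_2$ to $y^*$ on $T_2$. The two drifts become

$$-\begin{pmatrix}\sum_{c\in T_1}f_cp_1(c)&\sum_{c\in T_2}f_cp_\vee(c)\\ \sum_{c\in T_1}f_cp_\vee(c)&\sum_{c\in T_2}f_cp_2(c)\end{pmatrix}\begin{pmatrix}\delta_1\\ \delta_2\end{pmatrix}.$$

By Assumption 1 the matrix has negative determinant. For a small fixed $\eta$, we can therefore choose $(\delta_1,\delta_2)$ in each slot so that both queues drift toward $B/2$ at rate $\eta$.

By (12), the long-run means of all $I_i$ and $O_i$ are at most $Ce^{-\theta B/2}$. By (11), the time-averaged drifts are of the same order. Inverting the matrix, so are the time averages of $\mathsf E\delta_1$ and $\mathsf E\delta_2$. The service rates, and hence the output rates, are within $Ce^{-\theta B/2}$ of $R^*$.

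**Achievability in Case 3** is Proposition 2(b).

**A common step for the converses.** Take $B=M_1+M_2$. Let $\lambda$ and $\mu$ be positive normals of supporting lines of $\Gamma_1$ and $\Gamma_2$ at $R^*$. Define

$$g(c)=\lambda_1p_1(c)-\lambda_2p_\vee(c),\qquad g'(c)=\mu_2p_2(c)-\mu_1p_\vee(c),$$

and put $x^\circ(c)=\mathbf 1\{g(c)>0\}$ and $y^\circ(c)=\mathbf 1\{g'(c)>0\}$. In slot $t$ these functions are evaluated at $\mathsf{cq}(t)$.

We have $\lambda\cdot R^*=\mathsf E\max(\lambda_1p_1,\lambda_2p_\vee)$ and $\mu\cdot R^*=\mathsf E\max(\mu_2p_2,\mu_1p_\vee)$. Hence every policy satisfies

$$\begin{aligned}(\lambda+\mu)\cdot(nR^*-\mathsf E\Phi)=\mathsf E\Big[&\lambda_1\big(\textstyle\sum_t\sigma_1-\Phi_1\big)+\mu_1\big(\sum_t\alpha_1-\Phi_1\big)\\ &+\lambda_2\big(\textstyle\sum_t\alpha_2-\Phi_2\big)+\mu_2\big(\sum_t\sigma_2-\Phi_2\big)\\ &+\textstyle\sum_t\big(|g|\,|x_t-x^\circ|+|g'|\,|y_t-y^\circ|\big)\Big].\end{aligned}\tag{13}$$

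By Lemma 4, $\sum_t\sigma_i-\Phi_i\ge\sum_tI_i$ and $\sum_t\alpha_i-\Phi_i\ge\sum_tO_i$. In particular, every term of (13) is nonnegative. Define the *waste* in slot $t$ by

$$\omega_t=I_1+O_1+I_2+O_2+\mathbf 1\{g\ne0\}|x_t-x^\circ|+\mathbf 1\{g'\ne0\}|y_t-y^\circ|.$$

Suppose that $(1-\delta)R^*$ is achievable. Then Proposition 1 and (13) give a sequence of policies, with $n\to\infty$, for which

$$\bar\omega:=\frac1n\sum_t\mathsf E\omega_t\le C\delta+o(1).\tag{14}$$

In a slot heard only by $d_1$, we have $\xi_2=1-x_t$ and $\xi_2-\xi_1=y_t$. Over any run of such slots, (11) gives

$$\sum(1-x_t)\le B+\sum O_2,\qquad\sum y_t\le2B+\sum(O_2+I_1).\tag{15}$$

Symmetrically, over any run heard only by $d_2$,

$$\sum x_t\le2B+\sum(O_1+I_2).\tag{16}$$

Finally, let $\rho>0$ be the least probability, over all $c$ and $i$, that a slot has quality $c$ and is heard only by $d_i$.

**Converse in Case 1.** Suppose that $R^*$ is achievable and, without loss of generality, that $\eta=1-M_2>0$.

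Use the cut that equals $\{1\}$ in the slots heard only by $d_2$ in which $y_t<\eta$, and equals $\{1,2\}$ elsewhere. It shows that

$$\sum_t\alpha_1-\Phi_1\ge\sum_t\mathbf 1\{\text{only }d_2\text{ hears}\}\,(\eta-y_t)^+.$$

Since $y_t$ is chosen before the reception, the right side has mean at least $\rho\sum_t\mathsf E(\eta-y_t)^+$. By (13) and (14) with $\delta=0$, the time average of $\mathsf E[\omega_t+(\eta-y_t)^+]$ tends to zero.

Choose an integer $N\ge(2B+1)/\eta$. By (15), every run of $N$ slots heard only by $d_1$ has

$$\sum\big(\omega_t+(\eta-y_t)^+\big)\ge N\eta-2B\ge1.$$

Each block of $N$ slots is such a run with probability at least $\rho^N$. This is a contradiction.

**Converse in Case 2.** Say $p_1/p_\vee$ is not constant. Then $g(c)\ne0$ for some $c$. Put $N=\lceil2B\rceil+1$.

If $x^\circ(c)=0$, consider a run of $N$ slots of quality $c$ heard only by $d_1$, and use the first bound in (15). If $x^\circ(c)=1$, consider such a run heard only by $d_2$, and use (16). In both cases,

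$$N=\sum x_t+\sum(1-x_t)\le2B+\sum\omega_t,$$

so the run has waste at least 1. Hence $\bar\omega\ge\rho^N/N-o(1)$. With $B=2M$, (14) gives $\Delta(M)\ge e^{-O(M)}$.

**Converse in Case 3.** Say $R^*$ is a corner of $\Gamma_1$. Then we can choose $\lambda$ so that $g(c)\ne0$ for all $c$. Put $\kappa=\mu_1/\mu_2\in(0,1)$ and $V=\kappa U_1-U_2$, so that $|V|\le B$.

Given the past, the mean of $\kappa\xi_1-\xi_2$ is an affine function of the current choices $x(c),y(c)$. The coefficient of $y(c)$ is $f_cg'(c)/\mu_2$. The function vanishes at a pair $x^*,y^*$ that represents $R^*$ with equality in (1) and (2). Such a pair has $x^*=x^\circ$, and it has $y^*=y^\circ$ wherever $g'\ne0$. With (11), this gives

$$\big|\mathsf E[V(t)-V(t-1)\mid\mathcal H_{t-1}]\big|\le C\,\mathsf E[\omega_t\mid\mathcal H_{t-1}].$$

Since $R_2^*>0$, some quality $c$ has $x^\circ(c)=0$. In a slot of this quality heard only by $d_1$,

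$$\kappa\xi_1-\xi_2=-(1-\kappa)(1-x_t)-\kappa y_t.$$

In such a slot $|V(t)-V(t-1)|\ge1-\kappa-\omega_t$, so the squared increment is at least $(1-\kappa)^2-2\omega_t$. Combining the two estimates gives

$$\mathsf EV(t)^2-\mathsf EV(t-1)^2\ge\rho(1-\kappa)^2-C(B+1)\mathsf E\omega_t.$$

Sum over $t$ and use $V^2\le B^2$. We get $\bar\omega\ge\rho(1-\kappa)^2/(C(B+1))-o(1)$. By (14), $\Delta(M)=\Omega(1/M)$. ∎

### C. Proof of Proposition 4

The lower bound is Proposition 2(b). For the upper bound, use Lemma 4 with $B=M_1+M_2$, and put $\gamma=1/(6(B+2))$.

Let $v$ be a quadratic with $v'(U)=\frac12-\gamma(U+1)$. Then $v'\in[\frac13,\frac12]$ on $[-1,B+1]$, and

$$\beta_i:=v'(U_i(t-1))\in[\tfrac13+\gamma,\tfrac12-\gamma].$$

Because $0\le v'\le1$ on $[-1,B+1]$, the output of queue $i$ in a slot plus the change in $v(U_i)$ is at most

$$\sigma_i+v(U_i+\xi_i)-v(U_i)=(1-\beta_i)\sigma_i+\beta_i\alpha_i-\tfrac\gamma2\xi_i^2.$$

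We bound the mean of the sum over $i$ under each quality.

*One client receives.* The linear terms have mean

$$\beta_1+\beta_2-x\Big(\beta_2-\frac{1-\beta_1}2\Big)-y\Big(\beta_1-\frac{1-\beta_2}2\Big)\le\beta_1+\beta_2-\frac{3\gamma}2(x+y).$$

Since $\xi^2\ge2\xi-1$, we have $\mathsf E(\xi_1^2+\xi_2^2)\ge2-3(x+y)$. The total is at most $\beta_1+\beta_2-\gamma$.

*Both clients receive.* Put $z=2-x-y\ge0$. The linear terms equal

$$2-\beta_1-\beta_2-(1-\beta_1-\beta_2)z\le2-\beta_1-\beta_2-2\gamma z.$$

Also $\xi_1^2=\xi_2^2=(1-z)^2\ge1-2z$. The total is at most $2-\beta_1-\beta_2-\gamma$.

The numbers $\beta_i$ are determined before the quality is drawn, so the two bounds average to $1-\gamma$. Since $v$ is bounded on $[0,B]$, summing over the slots gives $C_{\rm sum}\le1-\gamma$. ∎

### D. Proof of Proposition 5

**The 7 operations.** Call an entry *cheap* if it was created by Non-Coding-$i$ under quality $i$. Let $a_i\le M$ be the number of cheap entries of session $i$. Define a potential as the sum of

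$$\varphi(a_1,a_2)=\frac{a_1+a_2}2-\frac{(a_1-a_2)^2}{2(2M+1)},$$

a term $1-\epsilon$ for each entry of $Q_{\rm mix}$, and a term $1-2\epsilon$ for each remaining entry that is not cheap.

Raising $a_1$ or $a_2$ by one changes $\varphi$ by, respectively,

$$\iota_1=\frac{M-a_1+a_2}{2M+1}\ge0,\qquad\iota_2=\frac{M+a_1-a_2}{2M+1}\ge0.$$

Removing one cheap entry lowers $\varphi$ by at least $1/(2M+1)$. Removing one of each session lowers it by exactly 1. Take $\epsilon\le1/(2M+1)$. Then removing any entry lowers the potential by at least $\epsilon$, so discarding entries never raises it.

Define the *score* of a slot as the number of packets delivered, minus 1, plus the change in potential. Its conditional mean is bounded as follows.

| Operation | Quality $i\in\{1,2\}$ | Quality 3 |
|---|---|---|
| Non-Coding for session $i$ | $-\epsilon+\epsilon\iota_i$ | $0$ |
| Non-Coding for the other session | $-2\epsilon(1-\epsilon)$ | $0$ |
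| Premixing | $-\epsilon$ | $-\epsilon$ |
| Reactive-Coding | $-\epsilon$ | $\epsilon$ |
| Classic-XOR | $-\epsilon$ | $2\epsilon$ |
| Degenerate-XOR or idling | $-\epsilon$ | $0$ |

Under quality $i$, every bound is at most $-\epsilon+\epsilon\iota_i$. The mean score is therefore at most

$$-2\nu+\nu(\iota_1+\iota_2)+2\epsilon^{3/2}=-2\nu+\frac{2M}{2M+1}\nu+2\epsilon^{3/2}.$$

The potential starts at zero and stays nonnegative. Summing over the slots proves the first claim.

**The new scheme.** Under quality $i\in\{1,2\}$, send a new session-$i$ packet. Under quality 3, send a new packet of either session, alternating between the two, unless one of the steps below is pending.

Keep a counter $j\in\{-2M,\dots,2M\}$. Suppose that $j\ge0$ and no step is pending. Then $d_1$ holds $\min(j,M)$ sums $[X+Y]$ whose $Y$ is already in the store of $d_2$, and $d_2$ holds $(j-M)^+$ overheard packets $X$. The description and rules for $j\le0$ are symmetric.

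- Suppose $d_2$ overhears $X$ and $0\le j<2M$. It keeps $X$. If $j<M$, the next quality-3 slot performs Move. The counter becomes $j+1$. At $j=2M$ the overheard packet is ignored.
- Suppose $d_1$ overhears $Y'$ and $j>0$. It performs Merge with one stored sum $[X+Y]$. The next quality-3 slot carries $[Y+Y']$ and delivers two packets. If $j>M$, the following quality-3 slot performs Move into the freed place. The counter becomes $j-1$.

Packets overheard while a step is pending are ignored. Ignored packets are sent again as new. Neither buffer ever holds more than $M$ packets. Every slot delivers as much as it would under routing, and each step of the counter toward zero delivers one extra packet.

At its updates, the counter is a symmetric random walk that holds at its endpoints. Its stationary law is therefore uniform on $4M+1$ values, and a fraction $2M/(4M+1)$ of the updates go toward zero. The mean time between updates is $1/(2\nu)+O(\epsilon^{-1/2})$. The extra rate is thus

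$$2\nu\,(1-o(1))\,\frac{2M}{4M+1}=\frac{4M}{4M+1}\,\nu-o(\epsilon).$$

Only $O(M)$ packets are pending at the end of a block, and retransmitting them does not affect the rate. ∎
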